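# Approximate Subgroup Set Discovery over d Numerical Attributes Needs k^{Ω(d/log d)} Subgroups unless NP = RP

Claude

*Autonomous unpublished manuscript*

***Abstract*—Subgroup set discovery asks for $k$ subgroups whose union has the highest weighted relative accuracy (WRAcc). Belfodil et al. left open whether this problem admits tractable approximation guarantees. We study it for a fixed number $d$ of numerical attributes, where subgroups are boxes and the best single subgroup is easy to find. A grid of $O(k^d)$ boxes matches the optimum in polynomial time. We prove that this exponent is optimal up to a factor $O(\log d)$. Unless NP = RP, for every fixed $d\ge 37$, no polynomial-time algorithm returning $O(k^{d/(4\log_2 d+16)})$ boxes guarantees even a $2^{-64d^2}$ fraction of the optimum. For $d=2$, under the same assumption and allowing an arbitrarily small additive error, we find the exact exponents: $3/2$ for a constant ratio and $2$ for ratio one. If only $k$ rectangles may be returned, it is hard to beat random guessing by a constant, even when $k$ rectangles separate the classes almost perfectly.**

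***Index Terms*—Subgroup Discovery, Agnostic Learning, Hardness of Approximation.**

## I. Introduction

A subgroup is a region of a dataset that has a short description, such as a conjunction of interval conditions. Belfodil et al. [4] evaluate a set of subgroups by the quality of its union, so that one measure rewards both discrimination and diversity. They show that finding the best set of $k$ subgroups is NP-hard and that their greedy algorithm FSSD has no approximation guarantee. They ask whether any tractable algorithm has one.

When the number of attributes is unbounded, finding one good subgroup is already hard [12]. To isolate the difficulty of *combining* subgroups, we fix the number $d$ of numerical attributes. All subgroups can then be listed in polynomial time. We also let the algorithm return more than $k$ subgroups, and ask how many it needs to compete with the best $k$. Earlier work falls into four families.

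**(1) Covering and dynamic programming.** If $k$ boxes separate the classes perfectly, greedy covering does so with $O(k\log n)$ boxes on $n$ objects, in any fixed dimension [8]. With arbitrary labels, dynamic programming solves the case $d=1$ [18]. Its natural extension uses $O(k^d)$ boxes (Sec. IV).

**(2) Hardness in fixed dimension.** Deciding whether $k$ rectangles separate the classes is NP-hard [6] and W[1]-hard [17]. Maximizing the weight of a union of $k$ rectangles is also W[1]-hard [16]. Maximum coverage by given boxes is hard to approximate within certain constants [7]. None of these results excludes a guarantee with $O(k\log k)$ boxes.

**(3) Hardness in unbounded dimension.** Conjunctions and small DNF formulas are NP-hard to learn by various larger hypothesis classes [1], [12], [13], [19]. In these reductions, the number of attributes grows with the input.

**(4) Average-case hardness.** Assumptions about random constraint satisfaction problems give lower bounds for learning DNF by arbitrary hypotheses [10]. Such assumptions are not known to follow from NP ≠ RP.

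**Contributions.** Our main result is that, unless NP = RP, approximating the best $k$ boxes under arbitrary labels requires $k^{\Omega(d/\log d)}$ boxes. Thus the near-linear bound for separable data cannot be replaced by any polynomial whose degree is independent of $d$. To our knowledge, no lower bound of the form $k^{1+\Omega(1)}$ was previously derived from NP ≠ RP for this problem in a fixed dimension. For two attributes, we determine the exact exponents under the same assumption, up to an arbitrarily small additive error in quality.

The proof has two new ingredients. The first is a transfer theorem that encodes many nominal attributes in a few numerical ones, in such a way that a typical box can read only a few of them. The second is an NP-hardness result for a constant number $r$ of nominal attributes. It shows that subgroups with one condition cannot be matched efficiently even by arbitrarily many subgroups with about $\sqrt r/8$ conditions.

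**Outline.** Sec. II fixes notation. Sec. III states the problem and the results. Sec. IV gives the grid algorithm. Sec. V proves the transfer theorem, and Sec. VI proves the main lower bound. Sec. VII treats two attributes. Sec. VIII concludes. The Appendix adapts three known reductions that are needed in Sec. VII.

## II. Preliminaries

We write $[m]=\{1,\dots,m\}$ and $\mathbb N=\{0,1,\dots\}$. For $p,q\in\mathbb N^d$, we let $|p|=\sum_c p_c$, and $p\le q$ means that $p_c\le q_c$ for all $c$. Expectations are over uniform choices unless stated otherwise.

### A. Input dataset

A *dataset* $\mathcal G$ consists of two nonempty multisets $\mathcal G^+$ and $\mathcal G^-$ of positive and negative objects, listed explicitly. For a region $U$, let $tpr(U)$ and $fpr(U)$ be the fractions of $\mathcal G^+$ and $\mathcal G^-$ that lie in $U$. Put
$$J(U)=tpr(U)-fpr(U).$$
If $\alpha$ is the proportion of positive objects, then $\mathrm{WRAcc}(U)=\alpha(1-\alpha)J(U)$. Ratios for $J$ and for WRAcc therefore coincide. Replicating a whole class does not change $J$, so all our lower bounds hold with $\alpha=1/2$.

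### B. Numerical pattern language

With $d$ numerical attributes, objects are points of $\mathbb R^d$. A subgroup is described by a *box*, that is, a product of $d$ intervals. We write $\mathrm{OPT}_k(\mathcal G)$ for the maximum of $J$ over unions of at most $k$ boxes. The empty union is allowed.

### C. Nominal pattern language

A *table* $\mathcal D$ with $r$ attributes is a dataset whose objects, called *rows*, lie in $[M]^r$. The number $r$ is always a constant, while $M$ is polynomial in the input size.

For $S\subseteq[r]$, an *$S$-cylinder* is a subset of $[M]^r$ in which membership depends only on the attributes in $S$. Let $\mathrm{VAL}_t(\mathcal D)$ be the maximum of $J$ over unions of cylinders with $|S|\le t$. This is the best quality of any number of subgroups with at most $t$ conditions each. In particular, $\mathrm{VAL}_1$ is the maximum over the *simple sets*
$$\{a\in[M]^r : a_j\in A_j\text{ for some }j\},\qquad A_1,\dots,A_r\subseteq[M].$$

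## III. Problem Definition

### A. Problem - Approximate Subgroup Set Discovery

**Problem Statement.** Given a dataset in $\mathbb R^d$ and an integer $k\ge1$, output few boxes whose union has quality close to $\mathrm{OPT}_k$.

**Definition 1.** Let $\beta\ge1$ and $0<\rho\le1$. The problem is *$(\beta,\rho)$-approximable* in dimension $d$ if, for every fixed $\varepsilon>0$, a randomized polynomial-time algorithm returns $O(k^\beta)$ boxes whose union $U$ satisfies, with probability at least $0.9$,
$$J(U)\ge\rho\,\mathrm{OPT}_k-\varepsilon .$$
The hidden constant and the degree of the running time may depend on all fixed parameters.

An approximation algorithm in the sense of [4] is the special case with $k$ boxes and $\varepsilon=0$. We use the standard fact that NP ⊆ BPP implies NP = RP.

### B. Results

**Theorem 1.** *Assume NP ≠ RP. Fix $d$, $\kappa\ge1$ and $\beta$ with*
$$1\le\beta\le\frac{d}{4\log_2d+16}.$$
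*Put $s=\lfloor d/(2\beta)\rfloor$ and $\theta=2^{-2^{s-1}}$, so that $\theta\le2^{-64d^2}$. No bounded-error polynomial-time algorithm distinguishes, for datasets in $\mathbb R^d$,*
$$\mathrm{OPT}_k\ge\theta\qquad\text{from}\qquad\mathrm{OPT}_{\kappa k^\beta}\le\theta^3 .$$
*In particular, the problem is not $(\beta,\theta)$-approximable in dimension $d$.*

The range of $\beta$ is nonempty for $d\ge37$. For a fixed $\beta$, the excluded ratio is doubly exponentially small in $d$.

**Theorem 2.** *Let $d=2$, and assume NP ≠ RP for the negative statements.*

*(a) For every $\varepsilon\in(0,1/2)$ there is $\beta>1$ such that no bounded-error polynomial-time algorithm distinguishes $\mathrm{OPT}_k\ge1-\varepsilon$ from $\mathrm{OPT}_{k^\beta}\le\varepsilon$.*

*(b) The problem is $(\beta,\rho)$-approximable for some $\rho>0$ if and only if $\beta\ge3/2$. In that case $\rho=1/6$ is achievable.*

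*(c) The problem is $(\beta,1)$-approximable if and only if $\beta\ge2$.*

*(d) Let $1<\beta<3/2$ and $r=\lceil1/(\beta-1)\rceil$. For every fixed $\varepsilon>0$, one can find in polynomial time $O(k^\beta)$ rectangles whose union $U$ satisfies*
$$1-J(U)\le r\,(1-\mathrm{OPT}_k)+\varepsilon .$$
*This statement fails if the factor $r$ is replaced by a constant below $r-1$.*

## IV. A Grid Solution

The following standard dynamic program is the benchmark for both theorems.

**Proposition 1.** *For fixed $d$, one can find in polynomial time at most $k(2k-1)^{d-1}$ disjoint boxes whose union $U$ satisfies $J(U)\ge\mathrm{OPT}_k$.*

*Proof.* Replace attribute values by their ranks, so that all intervals are integer intervals. Give each positive object weight $1/|\mathcal G^+|$ and each negative object weight $-1/|\mathcal G^-|$.

Let $\mathcal T_1$ consist of the unions of at most $k$ disjoint intervals. For $d\ge2$, let $\mathcal T_d$ consist of the sets $\bigcup_i I_i\times U_i$, with at most $2k-1$ disjoint intervals $I_i$ and with $U_i\in\mathcal T_{d-1}$. The first-coordinate boundaries of $k$ boxes delimit at most $2k-1$ intervals. On each of them, the cross-section is a fixed union of at most $k$ boxes. By induction, $\mathcal T_d$ contains every union of $k$ boxes.

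To find the heaviest member of $\mathcal T_d$, compute recursively the best cross-section for each of the quadratically many intervals. Then select the best $2k-1$ or fewer disjoint intervals by dynamic programming. □

## V. From Nominal to Numerical Attributes

### A. Layouts

We assign to each nominal attribute a vector that specifies how finely each numerical coordinate must be resolved in order to read it.

**Definition 2.** Let $s,u,t\ge1$ be integers. An *$(s,u,t)$-layout* of $r$ attributes in dimension $d$ is a sequence $p_1,\dots,p_r\in\mathbb N^d$ such that:

- $|p_j|\le s$ for all $j$;
- every $q\in\mathbb N^d$ with $|q|<u$ satisfies $p_j\le q$ for at most $t$ indices $j$.

**Theorem 3.** *Fix such a layout and constants $1\le\beta<u/s$, $\kappa\ge1$ and $\varepsilon>0$. A randomized polynomial-time algorithm maps each table $\mathcal D$ with $r$ attributes to a dataset $\mathcal G$ in $\mathbb R^d$ and a polynomially bounded integer $k$ such that:*

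*(i) $\mathrm{OPT}_k(\mathcal G)\ge\mathrm{VAL}_1(\mathcal D)$ always;*

*(ii) $\mathrm{OPT}_{\kappa k^\beta}(\mathcal G)\le\mathrm{VAL}_t(\mathcal D)+\varepsilon$ with probability at least $0.9$.*

The proof occupies the rest of this section.

### B. The construction

By adding unused values, assume that $M$ is a power of two. For $a\in[M]^r$, put $F(a)=M^rJ(\{a\})$, with $J$ computed in $\mathcal D$. Then $|F|\le M^r$, and every $U\subseteq[M]^r$ has $J(U)=\mathbb E_a[F(a)1_U(a)]$.

Let $\mathcal Q=\{q\in\mathbb N^d:|q|<u\}$ and $\delta=\varepsilon/(2r)$. Choose an integer constant $C$ with $C\delta^2/2\ge|\mathcal Q|+\ln(10r)$. For $j=1,\dots,r$ in turn, define
$$N_j=(P_1\cdots P_{j-1})^dM^{r-j},\qquad P_j=C\,M^{2r+1}N_j .$$
Put $P=P_1\cdots P_r$. Choose a polynomially bounded integer $T$ with
$$T^{u-s\beta}\ge(2\kappa/\varepsilon)(2u+2)^d(rP^d)^\beta, \tag{1}$$
and set $k=rP^dT^s$. All these numbers are polynomial in $M$, since $r$ and $d$ are constants and $u>s\beta$.

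**Keys.** Attribute $j$ is represented by a *key* $X_j=(X_{j,1},\dots,X_{j,d})\in[P_j]^d$ and a random *decoder* $e_j:[P_j]^d\to[M]$. To define $e_j$, split $[P_j]^d$ into groups of $M$ keys. Map each group onto $[M]$ by a fixed bijection followed by a uniformly random cyclic shift. All shifts are independent. Every value then has the same number of preimages, and $e_j(X_j)$ is uniform for each fixed key. For $X=(X_1,\dots,X_r)$, write $e(X)=(e_1(X_1),\dots,e_r(X_r))$.

**Coordinates.** The values of coordinate $c\in[d]$ are the words
$$(b_{c,0},\,z_{c,1},\,b_{c,1},\,\dots,\,z_{c,s},\,b_{c,s}),$$
identified with their ranks in lexicographic order. Each *pad* $z_{c,i}$ ranges over $[T]$. The *block* $b_{c,i}$ is the possibly empty tuple of digits $X_{j,c}$ with $p_{j,c}=i$. Points of the resulting $d$-dimensional grid correspond bijectively to pairs $(X,z)$.

**Objects.** At the point $(X,z)$, place one copy of every row of $\mathcal D$ that equals $e(X)$, keeping its class. This defines $\mathcal G$, which has polynomial size. For each $z$, every row is copied exactly $P^d/M^r$ times. Hence every $U\subseteq\mathbb R^d$ satisfies
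$$J(U)=\mathbb E_z\,J_z(U),\qquad\text{where }J_z(U)=\mathbb E_X\big[F(e(X))\,1_U(X,z)\big]\le1. \tag{2}$$

*Proof of (i).* Fix $j$. In each coordinate $c$, prescribe the prefix of the word that ends with the block $b_{c,p_{j,c}}$. This defines a box on which $X_j$ is constant. These boxes partition the grid, and there are at most $P^dT^{|p_j|}\le P^dT^s$ of them.

Given a simple set, take for each $j$ those boxes on which $e_j(X_j)\in A_j$. This uses at most $k$ boxes. By (2), their union has the same quality as the simple set. □

### C. A typical box ignores the fine digits

We compare $\mathcal G$ with $\mathcal D$ through intermediate spaces. For $0\le j\le r$, let
$$\Omega_j=[P_1]^d\times\dots\times[P_j]^d\times[M]^{r-j},$$
$$F_j(X_1,\dots,X_j,a_{j+1},\dots,a_r)=F(e_1(X_1),\dots,e_j(X_j),a_{j+1},\dots,a_r).$$
Call a subset of $\Omega_j$ a *$q$-set* if membership depends only on

- the digits $X_{i,c}$ with $i\le j$ and $p_{i,c}\le q_c$, and
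- the values $a_i$ with $i>j$ and $p_i\le q$.

Let $v_j\ge0$ be the maximum of $\mathbb E[F_j1_U]$ over all $U=\bigcup_{q\in\mathcal Q}U_q$ in which each $U_q$ is a $q$-set. By Definition 2,
$$v_0\le\mathrm{VAL}_t(\mathcal D). \tag{3}$$

**Lemma 1.** *For every choice of decoders, $\mathrm{OPT}_{\kappa k^\beta}(\mathcal G)\le v_r+\varepsilon/2$.*

*Proof.* Consider one box. We may assume that its endpoints are grid values. Given $z$, let $q_c\in\{0,\dots,s\}$ be the largest $i$ such that $z_{c,1},\dots,z_{c,i}$ are the first $i$ pads of one of the two endpoints in coordinate $c$.

If $q_c<s$, a word with pads $z$ differs from each endpoint at or before pad $q_c+1$. Both comparisons are therefore determined by $b_{c,0},\dots,b_{c,q_c}$. This is also true when $q_c=s$. So the set of $X$ for which $(X,z)$ lies in the box is a $q$-set of $\Omega_r$.

If $|q|\ge u$, then $q\ge q'$ for some $q'\in\mathbb N^d$ with $|q'|=u$. There are at most $(u+1)^d$ such vectors. For each of them,
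$$\Pr_z[q\ge q']\le\prod_c2T^{-q'_c}=2^dT^{-u}.$$

Now let $U$ be a union of at most $\kappa k^\beta$ boxes. By (1), the probability that one of them has $|q|\ge u$ is at most $\kappa k^\beta(2u+2)^dT^{-u}\le\varepsilon/2$. For every other $z$ we have $J_z(U)\le v_r$. The lemma follows from (2). □

### D. An incomplete key gives no advantage

The next argument starts from the familiar counting proof that a random function is nearly balanced on the cylinder intersections of [3]. The rapid growth of the $P_j$ lets us apply it to one key at a time.

**Lemma 2.** *For each $j\in[r]$, we have $v_j\le v_{j-1}+\delta$ with probability at least $1-1/(10r)$.*

*Proof.* Condition on $e_1,\dots,e_{j-1}$. This fixes $F_{j-1}$ and $v_{j-1}$. Reorder the factors to write $\Omega_j=[P_j]^d\times R$ and $\Omega_{j-1}=[M]\times R$, where $|R|=N_j$. Define $q$-sets of $R$ by the same rule as before, omitting attribute $j$.

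Call $q\in\mathcal Q$ *blind* if $p_j\not\le q$. For a blind $q$, there is a digit of $X_j$ that all $q$-sets ignore. The number of families $\mathcal L=(U_q)_{q\text{ blind}}$ in $\Omega_j$ is therefore at most
$$2^{|\mathcal Q|P_j^{d-1}N_j}. \tag{4}$$

Fix one such family. For a key $x\in[P_j]^d$, let $L_x\subseteq R$ be the section at $x$ of the union of $\mathcal L$. Let $\mathcal H$ consist of all unions of $q$-sets of $R$ over the non-blind $q\in\mathcal Q$. For $a\in[M]$, define
$$\Phi(x,a)=\max_{H\in\mathcal H}\ \mathbb E_{y\in R}\big[F_{j-1}(a,y)\,1_{L_x\cup H}(y)\big].$$
This function does not depend on $e_j$, and $|\Phi|\le M^r$. Every union $U$ whose blind part is $\mathcal L$ satisfies
$$\mathbb E[F_j1_U]\le\mathbb E_x\,\Phi(x,e_j(x)). \tag{5}$$

For every fixed $x$, we also have
$$\mathbb E_a\,\Phi(x,a)\le v_{j-1}. \tag{6}$$
Indeed, $[M]\times L_x$ is a union of blind $q$-sets of $\Omega_{j-1}$. A non-blind $q$-set of $\Omega_{j-1}$ may depend arbitrarily on $a$, so the non-blind sets can realize a maximizing $H$ separately for each $a$.

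The right side of (5) is an average of $P_j^d/M$ independent random variables in $[-M^r,M^r]$, one for each group of keys. By (6), its expectation is at most $v_{j-1}$. By Hoeffding's inequality, it exceeds $v_{j-1}+\delta$ with probability at most
$$\exp\Big(-\frac{\delta^2P_j^d}{2M^{2r+1}}\Big)=\exp\Big(-\frac{C\delta^2}{2}\,P_j^{d-1}N_j\Big).$$
By the choice of $C$, a union bound over the families counted in (4) gives failure probability at most $1/(10r)$. □

*Proof of (ii).* By Lemma 2, with probability at least $0.9$ we have $v_r\le v_0+r\delta=v_0+\varepsilon/2$. Combine this with (3) and Lemma 1. □

## VI. Many Numerical Attributes

A layout with $t=1$ and $r\ge2$ has $u/s\le2$, because $p_1+p_2$ dominates two of its vectors. To obtain exponents above $2$, we need tables that stay hard when subgroups may read several attributes at once.

**Theorem 4.** *Fix integers $r\ge12$ and $t\ge1$ with $m=\lfloor r^2/(16t^2)\rfloor\ge1$. For tables with $r$ attributes, it is NP-hard to distinguish*
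$$\mathrm{VAL}_1\ge2^{-r}\qquad\text{from}\qquad\mathrm{VAL}_t\le3\cdot2^{-m}.$$

The idea is to hide one random linear equation in each triple of attributes, and to make the class depend on the sum of all right-hand sides. A good assignment predicts the class from one bit per attribute. Without such an assignment, learning a right-hand side requires reading two attributes of its triple together. A subgroup with $t$ conditions does so for only an $O(t^2/r^2)$ fraction of the triples.

Summing independent constraints is a known device in hardness of approximation, for example in [9]. Here the constraints are spread over different triples.

### A. Linear equations

We use Håstad's theorem [15]. Fix $\eta>0$, and consider systems of equations over $\mathbb F_2$ with three distinct variables each. It is NP-hard to distinguish *yes-instances*, where some assignment satisfies at least a $1-\eta$ fraction of the equations, from *no-instances*, where no assignment satisfies more than a $1/2+\eta$ fraction.

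A *random equation* $x+x'+x''=c$ means a uniformly chosen equation of the system, with its variables in uniformly random order. The next lemma is the usual polarization argument.

**Lemma 3.** *In a no-instance, all functions $f_1,f_2,f_3$ from the variables to $[-1,1]$ satisfy*
$$\big|\mathbb E[(-1)^cf_1(x)f_2(x')f_3(x'')]\big|\le9\eta .$$

*Proof.* The expectation is a symmetric trilinear form $\Lambda(f_1,f_2,f_3)$. Put $g(f)=\Lambda(f,f,f)$. By assumption, $g(f)\le2\eta$ whenever $f$ takes values $\pm1$. Since $g$ is odd, and is multilinear in the values of $f$, we get $|g(f)|\le2\eta$ whenever $|f|\le1$. For independent random signs $\xi_i$,
$$6\Lambda(f_1,f_2,f_3)=\mathbb E_\xi\big[\xi_1\xi_2\xi_3\,g(\xi_1f_1+\xi_2f_2+\xi_3f_3)\big].$$
By homogeneity, the right side is at most $27\cdot2\eta$ in absolute value. □

### B. An inclusion–exclusion bound

Let $\mathcal C$ be a family of subsets of a finite ground set. Put $h_{\mathcal C}(I)=1$ if $I$ meets every member of $\mathcal C$, and $h_{\mathcal C}(I)=0$ otherwise. Define
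$$\Delta_K(\mathcal C)=\sum_{I\subseteq K}(-1)^{|I|}h_{\mathcal C}(I).$$
The following estimate resembles the Fourier bounds for formulas of bounded width [20]. Its essential feature is that it does not depend on the number of members of $\mathcal C$.

**Lemma 4.** *Let $w>0$. If every member of $\mathcal C$ has at most $w$ elements, then for all $m\ge0$,*
$$\sum_{|K|=m}|\Delta_K(\mathcal C)|\le(2w)^m .$$

*Proof.* We use induction on $m$. The case $m=0$ is clear, so let $m\ge1$. If $\mathcal C$ is empty, then $h_{\mathcal C}=1$ and every term vanishes.

Otherwise fix $B\in\mathcal C$. If $K\cap B=\emptyset$, then $\Delta_K(\mathcal C)=0$. For $\tau\in B$, let $\mathcal C_\tau$ consist of the members of $\mathcal C$ that do not contain $\tau$. Whenever $\tau\in K$,
$$\Delta_K(\mathcal C)=\Delta_{K\setminus\{\tau\}}(\mathcal C)-\Delta_{K\setminus\{\tau\}}(\mathcal C_\tau).$$
By induction, the sets $K$ containing $\tau$ contribute at most $2(2w)^{m-1}$. Sum over the at most $w$ elements of $B$. □

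### C. Proof of Theorem 4

Let $N=\binom r3$, and take a system of equations as above with $\eta=\min\{1/(4N),\,4^{-m}/18\}$. Generate a row as follows.

1. For each triple $\tau=\{i<j<l\}\subseteq[r]$, draw an independent random equation $x_{\tau,i}+x_{\tau,j}+x_{\tau,l}=c_\tau$.
2. Draw independent uniform bits $b_1,\dots,b_r$.
3. Give attribute $i$ the value $a_i=\big(b_i,(x_{\tau,i})_{\tau\ni i}\big)$. This is one bit together with a list of variable names.
4. Put $\chi=(-1)^{\sum_ib_i+\sum_\tau c_\tau}$. The row is negative if $\chi=1$ and positive otherwise.

The table has one row for each outcome of this experiment, so its size is polynomial. Its two classes have equal size. Writing $\bar U$ for the complement of $U$, we get
$$J(U)=-2\,\mathbb E[\chi1_U]=2\,\mathbb E[\chi1_{\bar U}]. \tag{7}$$

**Yes-instances.** Let the assignment $\sigma$ violate at most an $\eta$ fraction of the equations. Let $U$ be the simple set of rows with
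$$b_i\ne\sum_{\tau\ni i}\sigma(x_{\tau,i})\pmod2\qquad\text{for some }i .$$
The event $\bar U$ has probability $2^{-r}$ and is independent of the equations drawn. On this event, $\chi=1$ whenever $\sigma$ satisfies all $N$ drawn equations. Therefore
$$J(U)\ge2\cdot2^{-r}(1-2N\eta)\ge2^{-r}. \tag{8}$$

**No-instances.** Let $U=\bigcup_{|S|\le t}U_S$, where each $U_S$ is an $S$-cylinder. Let $B(S)$ be the set of triples that meet $S$ in at least two elements. Then $|B(S)|\le w$, where $w=rt^2/2$. Since $r\ge12$,
$$\frac wN=\frac{3t^2}{(r-1)(r-2)}\le\frac{4t^2}{r^2}.$$

For a row $a$, put $\mathcal C_a=\{B(S):a\in U_S\}$. For a set $I$ of triples, put
$$H_I(a)=h_{\mathcal C_a}(I)=\prod_{S:\ B(S)\cap I=\emptyset}\big(1-1_{U_S}(a)\big).$$
Note that $H_\emptyset=1_{\bar U}$.

Suppose that $I$ contains a triple $\tau=\{i,j,l\}$. Condition on all random choices except the equation of $\tau$. Each $S$ in the product contains at most one of $i,j,l$. Hence $H_I$ has the form $f_1(x_{\tau,i})f_2(x_{\tau,j})f_3(x_{\tau,l})$, with factors taking values in $\{0,1\}$. Also, $\chi$ equals $(-1)^{c_\tau}$ up to a fixed sign. Applying Lemma 3 and averaging over the conditioning gives
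$$|\mathbb E[\chi H_I]|\le9\eta\qquad\text{for every }I\ne\emptyset . \tag{9}$$

Now let $K$ be a uniformly random set of $m$ triples, independent of the row. By the definition of $\Delta_K$,
$$1_{\bar U}(a)=\Delta_K(\mathcal C_a)-\sum_{\emptyset\ne I\subseteq K}(-1)^{|I|}H_I(a). \tag{10}$$
For every row $a$, Lemma 4 gives
$$\mathbb E_K|\Delta_K(\mathcal C_a)|\le\frac{(2w)^m}{\binom Nm}\le\Big(\frac{2wm}N\Big)^m\le\Big(\frac{8mt^2}{r^2}\Big)^m\le2^{-m}.$$
Multiply (10) by $\chi$ and take expectations. By (7) and (9),
$$J(U)\le2\,(2^{-m}+2^m\cdot9\eta)\le3\cdot2^{-m}.\qquad\square$$

**Corollary 1.** *For every $\varepsilon\in(0,1/8)$, it is NP-hard to distinguish $\mathrm{VAL}_1\ge1/8$ from $\mathrm{VAL}_1\le\varepsilon$ for tables with three attributes.*

*Proof.* Use the same construction with $r=3$, $t=1$ and $\eta=\varepsilon/18$. Inequality (8) handles yes-instances. There is a single triple $\tau$ and every $B(S)$ is empty, so $1_{\bar U}=H_{\{\tau\}}$. In a no-instance, (7) and (9) then give $J(U)\le18\eta$. □

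### D. Proof of Theorem 1

It remains to place about $d^2$ or more nominal attributes in dimension $d$. The usual random construction of dispersers does this.

**Lemma 5.** *For all $d,s\ge1$, there is an $(s,\lfloor d/2\rfloor+1,d)$-layout of $r=2^{s-1}$ attributes in dimension $d$.*

*Proof.* Independently for each $j$, draw $s$ elements of $[d]$ with replacement, and let $p_j$ be the indicator vector of the set drawn. Fix $Q\subseteq[d]$ with $|Q|\le d/2$. Each $p_j$ is supported in $Q$ with probability at most $2^{-s}$. More than $d$ of them are supported in $Q$ with probability at most
$$(r2^{-s})^{d+1}=2^{-d-1}.$$
There are at most $2^d$ sets $Q$, so some choice avoids all these events. Finally, a vector $q\in\mathbb N^d$ with $|q|\le d/2$ has support of size at most $d/2$. □

Take $d$, $\beta$ and $s$ as in Theorem 1. Then $s\ge2\log_2d+7$, so $r=2^{s-1}\ge64d^2$ and $\theta=2^{-r}$. Apply Theorem 4 with $t=d$. Since $m=\lfloor r^2/(16d^2)\rfloor\ge4r$, it is NP-hard to distinguish $\mathrm{VAL}_1\ge\theta$ from $\mathrm{VAL}_d\le3\theta^4$.

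The layout of Lemma 5 has $u/s>d/(2s)\ge\beta$. Apply Theorem 3 with $\varepsilon=\theta^4$. In the first case, $\mathrm{OPT}_k\ge\theta$. In the second case, with probability at least $0.9$,
$$\mathrm{OPT}_{\kappa k^\beta}\le4\theta^4\le\theta^3 .$$
An algorithm that distinguishes these cases would give NP ⊆ BPP.

A $(\beta,\theta)$-approximation returns at most $\kappa k^\beta$ boxes for some constant $\kappa$. With additive error below $\theta^2-\theta^3$, its output has quality above $\theta^3$ in the first case and at most $\theta^3$ in the second. It would thus distinguish them. □

## VII. Two Numerical Attributes

### A. Lower bounds

For $r\ge2$, the vectors $p_j=(j-1,\,r-j)$ form an $(r-1,r,1)$-layout in the plane. Indeed, if $q$ dominates $p_i$ and $p_j$ with $i<j$, then $|q|\ge(j-1)+(r-i)\ge r$. For every $1\le\beta<r/(r-1)$ and all fixed $\kappa$ and $\varepsilon$, Theorem 3 therefore gives, with probability at least $0.9$,
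$$\mathrm{VAL}_1(\mathcal D)\le\mathrm{OPT}_k(\mathcal G)\le\mathrm{OPT}_{\kappa k^\beta}(\mathcal G)\le\mathrm{VAL}_1(\mathcal D)+\varepsilon . \tag{11}$$
Every constant gap for tables with $r$ attributes thus carries over to the plane. We use Corollary 1 and the following three gaps. They adapt known reductions, and we prove them in the Appendix.

**Proposition 2.** *The following tasks are NP-hard.*

*(i) For any fixed $\varepsilon\in(0,1/2)$ and a suitable constant number of attributes: distinguishing $\mathrm{VAL}_1\ge1-\varepsilon$ from $\mathrm{VAL}_1\le\varepsilon$.*

*(ii) For two attributes: estimating $\mathrm{VAL}_1$ within a sufficiently small additive constant.*

*(iii) For $r\ge3$ attributes, any fixed $\lambda$ with $1\le\lambda<r-1$, and suitable constants $c>0$ and $c'>\lambda c$: distinguishing $1-\mathrm{VAL}_1\le c$ from $1-\mathrm{VAL}_1\ge c'$.*

*Proof of the negative statements of Theorem 2.* In each case, apply (11) with a sufficiently small error.

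- Part (a) follows from Proposition 2(i), used with $\varepsilon/2$.
- Part (b), for $\beta<3/2$, follows from Corollary 1 with $r=3$.
- Part (c), for $\beta<2$, follows from Proposition 2(ii). By (11) with $r=2$, the quality returned by a $(\beta,1)$-approximation would estimate $\mathrm{VAL}_1$ within any additive constant.
- Part (d) follows from Proposition 2(iii), since $r=\lceil1/(\beta-1)\rceil$ satisfies $r\ge3$ and $\beta<r/(r-1)$. □

### B. Matching algorithms

In the plane, the transfer can be reversed by a range tree of constant depth, as in [5].

**Lemma 6.** *Fix $r\ge1$ and $\varepsilon>0$. Given a planar dataset and $k$, one can construct in polynomial time a table with $r$ attributes on the same objects such that $\mathrm{VAL}_1\ge\mathrm{OPT}_k-\varepsilon$. Every simple set of this table covers the same objects as an efficiently computable union of $O(k^{1+1/r})$ rectangles.*

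*Proof.* Work with ranks, and call $tpr(U)$ the *mass* of $U$. An interval of mass $W$ can be split into at most $2W/\mu+1$ intervals, each of which is a single value or has mass at most $\mu$. To see this, take maximal pieces from left to right. Any two consecutive pieces then have total mass above $\mu$.

Let $g\ge2$ be the least integer with $g^r\ge(10r+2)k/\varepsilon$. The whole grid is the strip of level $0$. For $j\in[r]$, split each strip of level $j-1$ into vertical strips of level $j$, using $\mu=g^{-j}$. By induction, level $j$ has at most $4g^j$ strips. Split each strip of level $j$ along the second coordinate, using $\mu=g^{-r-1}$. This gives a partition $\mathcal P_j$ into at most $2g^{r+1}+4g^j=O(k^{1+1/r})$ rectangular cells. Attribute $j$ of an object is its cell in $\mathcal P_j$. Simple sets are then exactly the unions of cells.

Consider a rectangle $I\times I'$. Call a strip *cut* if its horizontal range is neither inside $I$ nor disjoint from $I$. By convention, the strip of level $0$ is also cut. Each level has at most two cut strips. A cut strip of level $j$ has mass at most $g^{-j}$, so it has at most $2g+1$ children.

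Apart from the cut strips of level $r$, the range $I$ is therefore tiled by at most $4g+2\le5g$ strips of each level $j\in[r]$. In each such strip, at most two cells of $\mathcal P_j$ meet the rectangle without lying inside it. These cells have mass at most $g^{-r-1}$ each. Hence the cells inside the rectangle cover it except for mass at most
$$2g^{-r}+r\cdot5g\cdot2g^{-r-1}=(10r+2)g^{-r}\le\varepsilon/k .$$
Replace each of $k$ optimal rectangles by the cells inside it. This lowers $tpr$ by at most $\varepsilon$ and does not raise $fpr$. □

*Proof of the positive statements of Theorem 2.* Part (c) is Proposition 1.

For (b), apply Lemma 6 with $r=2$. The matrix $W(a_1,a_2)=J(\{(a_1,a_2)\})$ has total sum zero. Simple sets are the complements of products $A\times B$, and such a set has quality $-W(A\times B)$. So $\mathrm{VAL}_1$ is at most the cut norm $\max_{A,B}|W(A\times B)|$.

The randomized algorithm of Alon and Naor [2] approximates the cut norm within $0.56$. After repetitions, it finds with probability at least $0.9$ sets $A,B$ with $|W(A\times B)|\ge\mathrm{VAL}_1/2$. If this block sum is negative, we are done. Otherwise, the three other blocks defined by $A$, $B$ and their complements sum to $-W(A\times B)$. One of them has sum at most $-\mathrm{VAL}_1/6$, and we output its complement.

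For (d), apply Lemma 6 with error $\varepsilon/r$, noting that $1+1/r\le\beta$. By linear programming, minimize
$$\mathbb E_{a\in\mathcal G^+}\Big[\max\Big(0,\,1-\sum_jy_{j,a_j}\Big)\Big]+\mathbb E_{a\in\mathcal G^-}\Big[\max_jy_{j,a_j}\Big]$$
over $y_{j,v}\in[0,1]$. Indicator vectors of simple sets show that the minimum is at most $1-\mathrm{VAL}_1$.

Draw $\xi$ uniformly from $(0,1/r]$ and put $A_j=\{v:y_{j,v}\ge\xi\}$. A row $a$ is covered with probability $\min(1,\,r\max_jy_{j,a_j})$. So a positive row is missed with probability at most its term in the objective. A negative row is covered with probability at most $r$ times its term. Trying all distinct thresholds yields a simple set with
$$1-J\le r(1-\mathrm{VAL}_1)\le r(1-\mathrm{OPT}_k)+\varepsilon.\qquad\square$$

## VIII. Conclusion

Assuming NP ≠ RP, the question of [4] has a negative answer for every constant ratio, already with two numerical attributes. Returning more subgroups restores guarantees. Let $\beta_d$ be the infimum of the exponents $\beta$ for which the problem is $(\beta,1)$-approximable in dimension $d$. Under the same assumption, we have shown that
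$$\beta_1=1,\qquad\beta_2=2,\qquad\frac d{4\log_2d+16}\le\beta_d\le d .$$

These are worst-case results. The reductions are randomized and produce datasets of large polynomial size, so they do not conflict with the good empirical behavior of FSSD. In Theorem 1, the quality level $\theta$ is independent of the dataset but decreases rapidly with $d$.

Two questions remain open. The first is whether $\beta_d=\Theta(d)$. The second is whether NP ≠ RP forces an unbounded exponent when $\mathrm{OPT}_k$ is promised to be close to $1$.

## References

[1] M. Alekhnovich, M. Braverman, V. Feldman, A. R. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci.*, 74(1), 2008.

[2] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35(4), 2006.

[3] L. Babai, N. Nisan, and M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. Syst. Sci.*, 45(2), 1992.

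[4] A. Belfodil, A. Belfodil, A. Bendimerad, P. Lamarre, C. Robardet, M. Kaytoue, and M. Plantevit. FSSD - A fast and efficient algorithm for subgroup set discovery. In *DSAA*, 2019.

[5] J. L. Bentley and H. A. Maurer. Efficient worst-case data structures for range searching. *Acta Informatica*, 13, 1980.

[6] S. Bereg, S. Cabello, J. M. Díaz-Báñez, P. Pérez-Lantero, C. Seara, and I. Ventura. The class cover problem with boxes. *Comput. Geom.*, 45(7), 2012.

[7] S. Bhore, T. M. Chan, and P. Manurangsi. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160, 2026.

[8] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *J. ACM*, 36(4), 1989.

[9] S. O. Chan. Approximation resistance from pairwise-independent subgroups. *J. ACM*, 63(3), 2016.

[10] A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. In *COLT*, 2016.

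[11] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 34(5), 2005.

[12] V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.*, 39(2), 2009.

[13] V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.*, 41(6), 2012.

[14] V. Guruswami and E. Lee. Inapproximability of H-transversal/packing. arXiv:1506.06302, 2015.

[15] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48(4), 2001.

[16] L. H. Herrera and P. Pérez-Lantero. Parameterized hardness of maximum-weight symmetric difference and union of k boxes. arXiv:2612.32875, 2026.

[17] L. H. Herrera and P. Pérez-Lantero. Parameterized complexity of boxes class cover. arXiv:2612.32886, 2026.

[18] M. J. Kearns, R. E. Schapire, and L. M. Sellie. Toward efficient agnostic learning. *Machine Learning*, 17, 1994.

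[19] S. Khot and R. Saket. Hardness of minimizing and learning DNF expressions. In *FOCS*, 2008.

[20] Y. Mansour. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *J. Comput. Syst. Sci.*, 50(3), 1995.

[21] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

## APPENDIX

### A. Proof of Proposition 2(i)

The construction adapts the hardness proof for monomials in [12] to a constant number of nominal attributes.

A Label Cover instance is a biregular bipartite graph with a map $\pi_{xy}:[R]\to[R]$ on each edge $xy$, where $x$ is the left endpoint. A labeling $\sigma$ satisfies this edge if $\pi_{xy}(\sigma(y))=\sigma(x)$. By the PCP theorem and [21], for every $\eta>0$ there is a constant $R$ for which it is NP-hard to distinguish satisfiable instances from instances where every labeling satisfies at most an $\eta$ fraction of the edges.

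Take an integer $\ell\ge2/\varepsilon$ and put $\eta=\ell^{-9}$. The table has $\ell R$ attributes, indexed by $(j,b)\in[\ell]\times[R]$. Generate a row of a given class as follows.

1. Draw a left vertex $x$ and independent neighbors $y_1,\dots,y_\ell$.
2. Independently for each $a\in[R]$, draw $Z_a\subseteq[\ell]$. For a positive row, $Z_a$ is a uniform singleton. For a negative row, $Z_a=[\ell]$ with probability $1/\ell$, and $Z_a=\emptyset$ otherwise.
3. Attribute $(j,b)$ has value $y_j$ if $j\in Z_{\pi_{xy_j}(b)}$, or if an independent coin of bias $\ell^{-2}$ lands heads. Otherwise it has the value $\bot$.

Both distributions can be listed as multisets of polynomial size.

If $\sigma$ satisfies all edges, put $A_{j,b}=\{y:\sigma(y)=b\}$. Every positive row is covered, because $Z_{\sigma(x)}$ is nonempty. A negative row is covered with probability at most $1/\ell+\ell\cdot\ell^{-2}$. Hence $J\ge1-2/\ell$.

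Now suppose that every labeling satisfies at most an $\eta$ fraction of the edges. Let $U$ be a simple set. Then $J(U)=\Pr^-[\bar U]-\Pr^+[\bar U]$, where the superscript gives the class. If some $A_{j,b}$ contains $\bot$, then $\Pr^-[\bar U]\le1/\ell+\ell^{-2}\le2/\ell$, and we are done. Otherwise put $L_j(y)=\{b:y\in A_{j,b}\}$ and condition on $x,y_1,\dots,y_\ell$. There are three cases.

- Some list $L_j(y_j)$ has more than $\ell^3$ elements. The coins alone give $\Pr^-[\bar U]\le e^{-\ell}\le1/\ell$.
- The sets $\pi_{xy_j}(L_j(y_j))$ are pairwise disjoint. In both classes, $\bar U$ then has probability
$$\prod_j(1-1/\ell)^{|\pi_{xy_j}(L_j(y_j))|}\,(1-\ell^{-2})^{|L_j(y_j)|},$$
so this case contributes zero to $J(U)$.
- All lists have at most $\ell^3$ elements, and the projected lists of some pair $i\ne j$ intersect.

Let $\gamma_{ij}$ be the probability of the last event for a fixed pair. Label each right vertex $y$ by a random element of $L_j(y)$. Label each left vertex $x$ by drawing a neighbor $y'$ and projecting a random element of $L_i(y')$. Use arbitrary labels when a list is empty. In expectation, this satisfies at least a $\gamma_{ij}\ell^{-6}$ fraction of the edges, so $\gamma_{ij}\le\ell^6\eta$.

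The last case therefore has probability at most $\ell^8\eta=1/\ell$. Altogether $J(U)\le2/\ell\le\varepsilon$. □

### B. Proof of Proposition 2(ii)

We follow the reduction from Max-Cut to the cut norm in [2]. Orient the edges of a graph. Draw an edge $f=(x,x')$, an endpoint $v$ of $f$, and bits $b_1,b_2$. The row is $((v,b_1),(f,b_2))$. Put $\chi=(-1)^{b_1+b_2}$ if $v=x$, and $\chi=-(-1)^{b_1+b_2}$ if $v=x'$. The row is negative exactly when $\chi=1$.

Let a simple set have complement $A\times B$. Put $y_v=1_A(v,0)-1_A(v,1)$ and $z_f=1_B(f,0)-1_B(f,1)$. As in (7),
$$J=\tfrac14\,\mathbb E_{f=(x,x')}\big[z_f(y_x-y_{x'})\big].$$
This expression is multilinear, so its maximum is attained with all variables equal to $\pm1$. Thus $2\,\mathrm{VAL}_1$ is the maximum fraction of edges in a cut. That fraction is at least $1/2$ and is NP-hard to approximate within some constant factor [15]. It is therefore NP-hard to estimate within some additive constant. □

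### C. Proof of Proposition 2(iii)

We use the theorem of [11] in its bounded-degree form [14, Theorem 5 and the remark after it]. For $r\ge3$ and small $\eta>0$, there is a constant $D$ such that the following is NP-hard. Given an $r$-uniform hypergraph with $n$ vertices and maximum degree at most $D$, decide whether its minimum vertex cover has size at most $(1+\eta)n/(r-1)$ or at least $(1-\eta)n$.

Create a positive row $(v_1,\dots,v_r)$ for each edge, in any order, and a negative row $(v,\dots,v)$ for each vertex. Add positive rows $(\top,\dots,\top)$ and negative rows $(\bot,\dots,\bot)$ until each class has $Dn$ rows. Then $Dn(1-J(U))$ counts the errors of $U$, namely its missed positive rows and its covered negative rows.

A vertex cover $V'$ gives a simple set with $|V'|$ errors, by taking $A_j=V'\cup\{\top\}$ for all $j$. Conversely, given a simple set, take all vertices in $\bigcup_jA_j$ and one vertex of each missed edge. This is a vertex cover whose size is at most the number of errors. So $Dn(1-\mathrm{VAL}_1)$ is the size of a minimum vertex cover.

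Put $c=(1+\eta)/((r-1)D)$ and $c'=(1-\eta)/D$. Since $\lambda<r-1$, we have $c'>\lambda c$ for sufficiently small $\eta$. □
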